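\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\D{{\mathcal D}}
\def\B{{\mathcal B}}
\def\<{\langle}
\def\>{\rangle}
\def\e{\epsilon}
\def\de{\delta}
\def\ff{\varphi}
\def\la{\lambda}
\def\sp{\operatorname{span}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Optimal rates of greedy algorithms in convex optimization with a relative error in the derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study greedy minimization of a convex function when its derivative carries a systematic relative error of level $\eta<1$. The perturbed derivative need not be the derivative of any function. For a quadratic modulus of smoothness, a new greedy algorithm with fractional relaxation has the rate $m^{-(2/\pi)\arccos\eta}$, up to the size of the error at the minimizer. This holds in every Banach space, for every dictionary, and without strong convexity. No algorithm that selects its elements greedily from the perturbed derivative has a better rate. For a smaller class of errors we find the optimal rate of weak greedy algorithms for every power type of smoothness.
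\end{abstract}

\section{Introduction}

Our subject is the construction of sparse approximate solutions of the problem
\begin{equation}\label{prob}
\inf_{x\in A_1(\D)}E(x).
\end{equation}
Here $E$ is a Fr\'echet differentiable convex function on a real Banach space $X$. The set $\D=-\D$ is a dictionary, that is, a set of unit vectors with dense span, and $A_1(\D)$ is its closed convex hull. We assume that the infimum is attained at a point $x^*$ and that, for some $1<q\le2$ and all $0<u\le2$,
\begin{equation}\label{smooth}
\rho(E,u):=\frac12\sup_{\|x\|\le2,\ \|y\|=1}\bigl(E(x+uy)+E(x-uy)-2E(x)\bigr)\le\gamma u^q.
\end{equation}

The standard method for (\ref{prob}) goes back to Frank and Wolfe \cite{FW}. Versions with errors were studied by Zhang \cite{Z}, DeVore and Temlyakov \cite{DT}, and Temlyakov \cite{T}. We start from the following algorithm and theorem of \cite{T}.

{\bf Weak Relaxed Greedy Algorithm with errors (WRGA($\{\de_k\}$)).} Fix $t\in(0,1]$ and put $G_0:=0$. For $m\ge1$ do the following.

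(1) Choose $\ff_m\in\D$ with
$$
\<E'(G_{m-1}),G_{m-1}-\ff_m\>\ge t\sup_{g\in\D}\<E'(G_{m-1}),G_{m-1}-g\>.
$$

(2) Let $G_m$ minimize $E$ on the segment $[G_{m-1},\ff_m]$ to within $\de_{m-1}$.

\begin{Theorem}[\cite{T}]\label{Told}
If $\de_k=O(k^{-q})$, then $E(G_m)-E(x^*)=O(m^{1-q})$.
\end{Theorem}

This theorem requires neither strong convexity of $E$ nor any geometric property of $X$. It does require computations that become more and more accurate. We ask what remains of it if the derivative comes from a fixed inexact model, so that we only have access to a continuous map
$$
F=E'+R:X\to X^*.
$$
If $R$ is treated as an additive error, the resulting bound contains a term of order $\sup\|R\|$ (see \cite{FG}). Errors proportional to $\|E'(x)\|$ are considered in \cite{Hu}. There a residual term is also present, and it is removed under an interior margin condition. The difficulty is that the usual proofs estimate the decrease of $E$ at one iteration. An element selected by means of $F$ may fail to be a descent direction, and in general $F$ has no potential that could replace $E$.

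We measure the variation of $R$ against the variation of $E'$. Let $0<\eta<1$. For smooth $E$ and $R$ we call $R$ a {\it relative error of level $\eta$} if
$$
|\<R'(x)h,k\>|\le\eta\,\<E''(x)h,h\>^{1/2}\<E''(x)k,k\>^{1/2},\qquad x,h,k\in X.
$$
In general we use the following form of this condition: for every finite dimensional subspace $Z\subset X$ and all $h,k\in Z$,
\begin{equation}\label{rel}
2\,\partial_h\<R,k\>\le\eta\,(\partial_h^2E+\partial_k^2E)
\end{equation}
in the sense of distributions on $Z$. The form $E''(x)$ may degenerate and may vary with $x$ in any way.

For example, let $X$ be the complex space $L_r$, $r>2$, regarded as a real space. Let $f\in A_1(\D)$ and $E(x)=\frac1r\|x-f\|_r^r$. Suppose that the derivative $|x-f|^{r-2}(x-f)$ is distorted in amplitude and phase, that is, multiplied by an unknown function $M$ with $|M-1|\le\eta(r-1)^{-1/2}$. The eigenvalues of the Hessian of $|v|^r$ on $\mathbb R^2$ have ratio $r-1$, and therefore (\ref{rel}) holds. In this example $R(x^*)=0$ and $E''(x^*)=0$.

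Already an arbitrarily small error of this kind can stop the classical algorithm.

\begin{Proposition}\label{Pstall}
For every $\eta\in(0,1)$ there are $X$, $\D$, a convex quadratic function $E$, and a relative error $R$ of level $\eta$ with $R(x^*)=0$ such that the following holds. If the WRGA with $t=1$, $\de_k=0$ uses $F$ in place of $E'$, both in the selection and in the line search, then one of its realizations satisfies $\inf_mE(G_m)>E(x^*)$.
\end{Proposition}

We keep the greedy step and change the relaxation. Throughout the paper
$$
\theta:=\arcsin\eta,\qquad b:=\frac\theta\pi,\qquad a:=1-b,\qquad \alpha:=1-\frac{2\theta}\pi=\frac2\pi\arccos\eta.
$$
We define the numbers $c_n(s)$ and the gap $V(x)$ by
$$
(1-\zeta)^{-s}=\sum_{n\ge0}c_n(s)\zeta^n,\qquad V(x):=\sup_{g\in\D}\<F(x),x-g\>.
$$

{\bf Fractionally Relaxed Greedy Algorithm (FRGA($\{\de_k\}$)).} Put $f_0:=0$. Stage $j\ge1$ has the parameters
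$$
\la_j:=2^{-j-3},\qquad N_j:=\lceil(576/\la_j)^{1/a}\rceil
$$
and starts from $G_0:=f_{j-1}$. For $n=1,\dots,N_j$ do the following.

(1) If this is the $k$th selection since the start of the algorithm, choose $\ff_n\in\D$ with
$$
\<F(G_{n-1}),G_{n-1}-\ff_n\>\ge V(G_{n-1})-\de_k.
$$

(2) Define
\begin{equation}\label{frac}
G_n:=G_0+\la_j\sum_{i=1}^nc_{n-i}(a)(\ff_i-G_{i-1}).
\end{equation}

The result $f_j$ of the stage is a point $G_{n-1}$ with the least value of $\<F(G_{n-1}),G_{n-1}-\ff_n\>$. The output $x_m$ after $m$ selections is the last $f_j$ computed so far.

For $a=1$ formula (\ref{frac}) is the usual relaxation $G_n=(1-\la_j)G_{n-1}+\la_j\ff_n$. We shall see that $x_m$ is always a convex combination of $0$ and at most $m$ elements of $\D$. The algorithm uses $\eta$, but not $q$ or $\gamma$. Here is our main result.

\begin{Theorem}\label{Tmain}
Let $E$ satisfy (\ref{smooth}) and let $R$ be a relative error of level $\eta$. Suppose that $\sigma:=q-1-q\theta/\pi>0$ and $0\le\de_k\le Kk^{-a(q-1)}$. Then for the FRGA($\{\de_k\}$)
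$$
(1-\eta)\bigl(E(x_m)-E(x^*)\bigr)\le C\bigl(\gamma+K+\|F(0)\|\bigr)m^{-\sigma}+2\|R(x^*)\|
$$
with an absolute constant $C$. For $q=2$ this applies to every $\eta<1$, and $\sigma=\frac2\pi\arccos\eta$.
\end{Theorem}

The limiting accuracy depends on the size of $R$ only at the point $x^*$. Some dependence of this kind is necessary, because a constant $R$ satisfies (\ref{rel}) and moves the minimizer. As $\eta\to0$, the exponent tends to the exponent of Theorem \ref{Told}.

Theorem \ref{Tmain} follows from a result that does not involve $E$. We call a continuous map $F:X\to X^*$ {\it $\theta$-sectorial}, $0<\theta<\pi/2$, if on every finite dimensional subspace, in the sense of distributions,
\begin{equation}\label{sector}
\cos\theta\,\bigl(\partial_k\<F,h\>-\partial_h\<F,k\>\bigr)\le\sin\theta\,\bigl(\partial_h\<F,h\>+\partial_k\<F,k\>\bigr).
\end{equation}
For smooth $F$ this says that at each point the complexified quadratic form of $F'(x)$ takes its values in the sector $|\arg z|\le\theta$ (cf. \cite{Kato}).

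\begin{Theorem}\label{Tsector}
Let $F$ be $\theta$-sectorial and let
\begin{equation}\label{holder}
\|F(x+h)-F(x)\|\le L\|h\|^{q-1},\qquad\|x\|\le1,\quad\|h\|\le1.
\end{equation}
Let $\sigma>0$ and $\de_k$ be as in Theorem \ref{Tmain}. Then for the FRGA($\{\de_k\}$)
$$
V(x_m)\le C\bigl(L+K+\|F(0)\|\bigr)m^{-\sigma}
$$
with an absolute constant $C$.
\end{Theorem}

This is a dimension independent rate for the variational inequality with operator $F$ on $A_1(\D)$. The Frank--Wolfe method for such problems was considered by Hammond \cite{Ha}. Rates for strongly convex-concave saddle point problems with weak coupling, an interior solution or a polyhedral domain are given in \cite{GJL}. Hough \cite{Ho} proved convergence for monotone $C^1$ maps on compact convex sets and obtained rates on strongly convex sets. Harks \cite{Hk} obtained rates on polytopes. Theorem \ref{Tsector} makes no assumption on the set or on the space, and it needs no strong monotonicity. To our knowledge, no rate was known in this generality.

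We turn to optimality. By a {\it greedy-type algorithm} we mean any procedure of the following form. At the $j$th iteration it chooses $y\in\sp(\ff_1,\dots,\ff_{j-1})$ and receives an element $\ff_j$ that maximizes $\<-F(y),g\>$ over $\D$. Its output after $m$ iterations is any $x_m\in\sp(\ff_1,\dots,\ff_m)$. The choice of $y$ and $x_m$ may be random and may use complete knowledge of $E$, $F$ and $\D$.

\begin{Theorem}\label{Tlower}
For all $\eta\in(0,1)$ and $m\ge1$ there are a Hilbert space, a dictionary, a convex function $E$ with $\rho(E,u)\le u^2$, and a relative error $R$ of level $\eta$, with $R(x^*)=0$ and $\|F(0)\|\le1$, such that every greedy-type algorithm satisfies
$$
E(x_m)-E(x^*)\ge c(\eta)\,m^{-(2/\pi)\arccos\eta},\qquad c(\eta)>0.
$$
The bound still holds if $F(y)$ may be replaced by any nonzero linear combination of values of $F$ on $\sp(\ff_1,\dots,\ff_{j-1})$.
\end{Theorem}

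Thus for $q=2$ the FRGA is optimal in order. Free relaxation, full correction of the coefficients, and averaging of the derivatives cannot improve its rate. The theorem does not cover methods that use a prox-function to produce other functionals for the greedy step (see, for instance, \cite{JN}). Their bounds depend on the geometry of the space.

For $q<2$ we do not know the optimal exponent in the whole class (\ref{rel}). We find it for a subclass and for weak selection. Call $R$ a {\it uniform} relative error of level $\eta$ if there are a Hilbert space $H$ with norm $|\cdot|$, a bounded linear operator $T:X\to H$, and a map $r:X\to H$ such that
\begin{equation}\label{unif}
E-\tfrac12|T\cdot|^2\ \text{ is convex},\qquad R=T^*r,\qquad|r(x)-r(y)|\le\eta|T(x-y)|.
\end{equation}
This implies (\ref{rel}). A greedy-type algorithm has {\it weakness $t$} if it may receive any $\ff_j\in\D$ with
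\begin{equation}\label{weak}
\<F(y),y-\ff_j\>\ge tV(y).
\end{equation}

\begin{Theorem}\label{Tweak}
Let $1<q\le2$ and $\eta,t\in(0,1)$, and define $\kappa$ by
$$
\frac1\kappa=\frac1{q-1}+\frac{\arcsin\eta}{\arccos\eta}.
$$
Consider all problems that satisfy (\ref{smooth}), (\ref{unif}), $R(x^*)=0$ and $\|F(0)\|\le\gamma$. There is a greedy-type algorithm with weakness $t$ that always gives
$$
E(x_m)-E(x^*)\le C(q,\eta,t)\,\gamma\, m^{-\kappa}.
$$
Conversely, for each $m$ there is such a problem on which every greedy-type algorithm with weakness $t$ has a realization with $E(x_m)-E(x^*)\ge c(q,\eta,t)\,\gamma\, m^{-\kappa}$, where $c(q,\eta,t)>0$.
\end{Theorem}

Let us describe the method and its sources. We replace the one-step estimate by an inequality for the whole trajectory. The left and right fractional integrals of order $1-\theta/\pi$ of a function are the boundary values of two real projections of one holomorphic function. Green's formula then turns the pointwise condition (\ref{sector}) into the required inequality, with no loss in the angle. In particular, we never compare $E''$ at different points. This use of Green's formula is in the spirit of P.~Stein's proof of the M.~Riesz theorem \cite{St}. Comparing the selected element with later ones by means of a positive kernel is the multiplier idea of Zames and Falb \cite{ZF}. The sum in (\ref{frac}) is a standard discrete fractional integral (see \cite{Lu}). Section 4 uses a discrete form of the convexity inequality of \cite{CC}. The lower bounds combine the chain principle of complexity theory \cite{NY} with the trigonometric system in $L_2$ with a power weight, as in \cite{Ba}.

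\section{Auxiliary results}

It is well known (see \cite{T}, Lemma 2.1) that convexity and (\ref{smooth}) give
\begin{equation}\label{taylor}
0\le E(y+h)-E(y)-\<E'(y),h\>\le2\gamma\|h\|^q,\qquad\|y\|\le2,\quad\|h\|\le2.
\end{equation}
Conditions (\ref{rel}) and (\ref{sector}) are linear and translation invariant. Hence they are preserved by mollification on a finite dimensional subspace. We may therefore integrate them as if the maps were smooth and then pass to the limit by continuity.

\begin{Lemma}\label{Lrel}
Assume (\ref{smooth}) and (\ref{rel}). Then $F$ is $\theta$-sectorial, satisfies (\ref{holder}) with $L=32\gamma$, and
\begin{equation}\label{gap}
(1-\eta)\bigl(E(x)-E(x^*)\bigr)\le V(x)+2\|R(x^*)\|,\qquad x\in A_1(\D).
\end{equation}
\end{Lemma}

\begin{proof}
Put $k':=h\cos\theta-k\sin\theta$ and $h':=-h\sin\theta-k\cos\theta$. Then $\partial_{h'}^2+\partial_{k'}^2=\partial_h^2+\partial_k^2$. Adding (\ref{rel}) for the pairs $(k,k')$ and $(h,h')$, we obtain
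$$
\cos\theta\,(\partial_k\<R,h\>-\partial_h\<R,k\>)-\sin\theta\,(\partial_h\<R,h\>+\partial_k\<R,k\>)\le\sin\theta\,(\partial_h^2E+\partial_k^2E).
$$
Since $\partial_h\partial_kE=\partial_k\partial_hE$, this is (\ref{sector}).

Integration of (\ref{rel}) with $k=\pm h$ gives
\begin{equation}\label{line}
|\<R(y+sh)-R(y),h\>|\le\eta\<E'(y+sh)-E'(y),h\>,\qquad s\ge0.
\end{equation}
For $x\in A_1(\D)$ and $h=x-x^*$ it follows that
$$
V(x)\ge\<F(x),h\>\ge(1-\eta)\<E'(x),h\>+\eta\<E'(x^*),h\>-2\|R(x^*)\|.
$$
Here $\<E'(x^*),h\>\ge0$ and $\<E'(x),h\>\ge E(x)-E(x^*)$. This proves (\ref{gap}).

Let $\|y\|\le2$ and $\|h\|,\|k\|\le u\le1$. By convexity and (\ref{taylor}),
\begin{equation}\label{Eh}
\<E'(y+h)-E'(y),k\>\le E(y+h+k)-E(y)-\<E'(y),h+k\>\le8\gamma u^q.
\end{equation}
Now let $\|x\|\le1$ and $\|h\|=\|k\|=u\le1$. Integrate (\ref{rel}) over the points $x+s'h+sk$, $0\le s,s'\le1$, and apply (\ref{Eh}) to both terms on the right. We get
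$$
\int_0^1\<R(x+h+sk)-R(x+sk),k\>\,ds\le8\gamma u^q.
$$
By (\ref{line}) and (\ref{Eh}), the integrand differs from $\<R(x+h)-R(x),k\>$ by at most $16\gamma u^q$. Thus $\<F(x+h)-F(x),k\>\le32\gamma u^q$, which gives (\ref{holder}).
\end{proof}

For $0<s<1$ and $n\ge1$ we have
$$
c_n(s)=\prod_{j=1}^n\Bigl(1-\frac{1-s}j\Bigr),\qquad\sum_{i<n}c_i(s)=\frac ns\,c_n(s)=\prod_{j=1}^{n-1}\Bigl(1+\frac sj\Bigr).
$$
So the sequence $c_n(s)$ is positive, decreasing and log-convex, and
\begin{equation}\label{binom}
n^s\le\sum_{i<n}c_i(s)\le(en)^s,\qquad sn^{s-1}\le c_n(s)\le(n+1)^{s-1}.
\end{equation}
We also use Gautschi's inequality \cite{Ga}
\begin{equation}\label{gautschi}
(n+1)^{s-1}\le\Gamma(s)c_n(s)\le n^{s-1}
\end{equation}
and two classical facts. The first is Kaluza's theorem \cite{Ka}. The second follows by summation by parts.

\begin{Lemma}\label{Lkal}
If $p_0=1$, $p_n>0$ and $p_n^2\le p_{n-1}p_{n+1}$ for $n\ge1$, then all coefficients of the series $1/\sum p_n\zeta^n$, except the constant one, are nonpositive.
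\end{Lemma}

\begin{Lemma}\label{Label}
If $\mu_1\ge\dots\ge\mu_n\ge0$ and $\sum_{j\le l}s_j\le\sum_{j\le l}s'_j$ for all $l\le n$, then $\sum_{j\le n}\mu_js_j\le\sum_{j\le n}\mu_js'_j$.
\end{Lemma}

\section{The greedy algorithm with fractional relaxation}

By Lemma \ref{Lrel}, Theorem \ref{Tmain} follows from Theorem \ref{Tsector}, which we prove in this section. The letter $C$ denotes absolute constants. We write $c_n:=c_n(a)$, and we put $g(s):=s^{-b}/\Gamma(a)$ for $s>0$ and $g(s):=0$ for $s\le0$. Recall that $0<b<1/2$. The following lemma is the only place where (\ref{sector}) is used.

\begin{Lemma}\label{Lgreen}
Let $F$ be $\theta$-sectorial. Let $Z\subset X$ be a finite dimensional subspace, $x_0\in Z$, $\la>0$, and let $\psi:\mathbb R\to Z$ be infinitely differentiable with compact support. Put
$$
x(\tau):=x_0+\la\int g(\tau-s)\psi(s)\,ds,\qquad y(\tau):=\int g(s-\tau)\psi(s)\,ds.
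$$
Then
$$
\int_{\mathbb R}\<F(x(\tau))-F(x_0),y'(\tau)\>\,d\tau\le0.
$$
\end{Lemma}

\begin{proof}
We have $x=x_0$ to the left of the support of $\psi$, and $y=0$ to the right of it. So the integrand has compact support, and by mollification we may assume that $F:Z\to Z^*$ is smooth. Subtracting a constant, we may also assume that $F(x_0)=0$.

For $\zeta=\tau+iv$, $v\ge0$, define a function with values in $Z+iZ$ by
$$
\Phi(\zeta):=\frac1{\Gamma(a)\sin\theta}\int(\zeta-s)^{-b}\psi(s)\,ds,\qquad0\le\arg(\zeta-s)\le\pi.
$$
It is holomorphic for $v>0$. It is smooth up to the real axis, since derivatives can be transferred to $\psi$. At infinity $\Phi=O(|\zeta|^{-b})$ and $\Phi'=O(|\zeta|^{-1-b})$. Since $\pi b=\theta$, on the real axis
$$
\sin\theta\,\Phi(\tau)=\la^{-1}(x(\tau)-x_0)+e^{-i\theta}y(\tau).
$$
Therefore the formulas $x=x_0+\la\operatorname{Im}(e^{i\theta}\Phi)$ and $y=-\operatorname{Im}\Phi$ extend $x$ and $y$ to the half-plane. At a given point write $e^{i\theta}\Phi'=k+ih$ with $h,k\in Z$. The Cauchy--Riemann equations give
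$$
\partial_\tau x=\la h,\quad\partial_vx=\la k,\quad\partial_\tau y=k\sin\theta-h\cos\theta,\quad\partial_vy=-k\cos\theta-h\sin\theta.
$$
With $F'=F'(x)$ we obtain
\begin{align*}
&\partial_\tau\<F(x),\partial_vy\>-\partial_v\<F(x),\partial_\tau y\>\\
&\qquad=\la\cos\theta\,\bigl(\<F'k,h\>-\<F'h,k\>\bigr)-\la\sin\theta\,\bigl(\<F'h,h\>+\<F'k,k\>\bigr),
\end{align*}
and this is nonpositive by (\ref{sector}). By Green's formula, the integral of $\<F(x),dy\>$ over the positively oriented boundary of the upper half-disk of radius $M$ is nonpositive. The function $x$ is bounded, so the semicircle contributes $O(M^{-b})$. It remains to let $M\to\infty$.
\end{proof}

We now fix one stage of the algorithm. Let $\la\le1/16$ and $N$ be its parameters, let $G_0\in A_1(\D)$, and let all its selection errors be at most $\de$. Denote
$$
F_n:=F(G_n),\quad V_n:=V(G_n),\quad\psi_n:=\ff_n-G_{n-1},\quad Y_n:=\sum_{k=n+1}^Nc_{k-n-1}\psi_k.
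$$
In particular, $Y_N=0$. For $k\le0$ we set $\ff_k:=G_0$.

\begin{Lemma}\label{Lweights}
There are numbers $w_0\ge w_1\ge\dots\ge0$ with sum $1$ such that $G_n=\sum_{k\le n}w_{n-k}\ff_k$ for $0\le n\le N$. In particular, $G_n\in A_1(\D)$ and $\|\psi_n\|\le2$.
\end{Lemma}

\begin{proof}
Solving (\ref{frac}) by generating functions, we find
$$
G_n-G_0=\sum_{k=1}^nw_{n-k}(\ff_k-G_0),\qquad w(\zeta):=\sum_{n\ge0}w_n\zeta^n=\frac\la{(1-\zeta)^a+\la\zeta}.
$$
Since $\la\le a$, the denominator is $1$ minus a series with nonnegative coefficients and no constant term. Hence $w_n\ge0$. Letting $\zeta\uparrow1$ gives $\sum w_n=1$.

Next, $(1-\zeta)w(\zeta)=\la/\sum p_n\zeta^n$, where $p_0=1$ and $p_n=c_n(b)+\la$ for $n\ge1$. A sum of log-convex sequences is log-convex, so $p_n^2\le p_{n-1}p_{n+1}$ for $n\ge2$. Also,
$$
p_2-p_1^2=b(1-b)/2+\la(1-2b-\la).
$$
For $b\le1/4$ both terms are positive. For $b>1/4$ the sum is at least $3/32-\la^2>0$. Lemma \ref{Lkal} now gives $w_n\le w_{n-1}$.
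\end{proof}

\begin{Lemma}\label{Ldisc}
Under the assumptions of Theorem \ref{Tsector},
$$
\sum_{n=0}^{N-1}\<F_n-F_0,Y_n-Y_{n+1}\>\ge-CLN\la^{q-1}.
$$
\end{Lemma}

\begin{proof}
Fix a smooth function $\chi$ supported in $(0,1)$ with $0\le\chi\le3/2$ and $\int\chi=1$. We apply Lemma \ref{Lgreen} with $x_0=G_0$ and $\psi(s)=\sum_{k=1}^N\chi(s-k+1)\psi_k$. We first show that
\begin{equation}\label{close}
\|x(\tau)-G_n\|\le12\la\ \ (n\le\tau\le n+1),\qquad\|y(n)-Y_n\|\le12,\qquad\|y'\|\le C.
\end{equation}

Let $n\le\tau\le n+1$ and $i:=n-k$. The coefficient of $\la\psi_k$ in $x(\tau)$ is an average of $g$ over a subinterval of $[i,i+2]$. Its coefficient in $G_n$ is $c_i$, where $c_i:=0$ for $i<0$. For $i\le-2$ both coefficients vanish. For $i=-1,0$ both lie in $[0,2]$, because the integral of $g$ over a unit interval is at most $1/\Gamma(1+a)<4/3$. For $i\ge1$ both lie in $[g(i+2),g(i)]$ by (\ref{gautschi}). So the absolute differences have sum at most $4+g(1)+g(2)\le6$. This proves the first bound, and reversal of time proves the second. For the third we repeat the calculation for $y'(\tau)=\int g(s-\tau)\psi'(s)\,ds$. Since $\int\chi'=0$, the coefficients with $i\ge1$ are bounded by $\|\chi'\|_\infty(g(i)-g(i+2))$, and we get $\|y'\|\le12\|\chi'\|_\infty$.

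The integrand in Lemma \ref{Lgreen} vanishes outside $[0,N]$. On $[n,n+1]$ we have $\|F(x(\tau))-F_n\|\le12L\la^{q-1}$ by (\ref{holder}) and (\ref{close}). Consequently, as $y(N)=0$,
$$
-CLN\la^{q-1}\le\sum_{n=0}^{N-1}\<F_n-F_0,y(n)-y(n+1)\>=\sum_{n=1}^{N-1}\<F_n-F_{n-1},y(n)\>.
$$
Comparison with $F(x(n))$ gives $\|F_n-F_{n-1}\|\le24L\la^{q-1}$. By (\ref{close}) we may therefore replace $y(n)$ by $Y_n$ in the last sum, at the cost of a larger $C$. Another summation by parts completes the proof.
\end{proof}

The next lemma brings in the greedy step.

\begin{Lemma}\label{Lstage}
Under the assumptions of Theorem \ref{Tsector},
$$
\min_{0\le n<N}V_n\le6(\la N^a)^{-1/2}V_0+N^b\bigl(2\de+CL\la^{q-1}\bigr).
$$
\end{Lemma}

\begin{proof}
Fix $n<N$. The affine function $U(x):=\<F_n,x\>-\inf_{\ff\in\D}\<F_n,\ff\>$ is nonnegative on $A_1(\D)$, and $U(G_n)=V_n$. The weights in Lemma \ref{Lweights} are nonincreasing, so for $i\ge n$
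$$
U(G_i)\le V_n+\sum_{n<k\le i}w_{i-k}U(\ff_k).
$$
We sum over $i=n,\dots,n+l-1$ and use $\sum w_j=1$. Since $\<F_n,\psi_k\>=U(\ff_k)-U(G_{k-1})$, the result is
\begin{equation}\label{future}
-\sum_{k=n+1}^{n+l}\<F_n,\psi_k\>\le lV_n,\qquad1\le l\le N-n.
\end{equation}
The greedy step gives $\<F_n,\psi_{n+1}\>\le-V_n+\de$. Together with (\ref{future}) this yields
$$
-\sum_{j=1}^l\<F_n,\psi_{n+1+j}\>\le lV_n+\de\le l(V_n+\de),\qquad1\le l\le N-n-1.
$$
The numbers $\mu_j:=c_{j-1}-c_j=bc_{j-1}/j$ are positive and decreasing, and
$$
Y_n-Y_{n+1}=\psi_{n+1}-\sum_{j=1}^{N-n-1}\mu_j\psi_{n+1+j}.
$$
Hence, by Lemma \ref{Label},
$$
\<F_n,Y_n-Y_{n+1}\>\le-V_n+\de+(1-c_{N-n-1})(V_n+\de)\le-c_{N-n-1}V_n+2\de.
$$
Substituting this into Lemma \ref{Ldisc}, we obtain
\begin{equation}\label{sumgap}
\sum_{n=0}^{N-1}c_{N-n-1}V_n\le-\<F_0,Y_0\>+N\bigl(2\de+CL\la^{q-1}\bigr).
\end{equation}

We now estimate the first term on the right. Since $a+b=1$, formula (\ref{frac}) implies
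$$
\la\sum_{k=1}^l\psi_k=\sum_{i=1}^lc_{l-i}(b)(G_i-G_0).
$$
Using $\<F_0,G_0-G_i\>\le V_0$, (\ref{binom}), and (\ref{future}) with $n=0$, we get
$$
-\sum_{k=1}^l\<F_0,\psi_k\>\le V_0\min\Bigl(l,\frac{2l^b}\la\Bigr)\le V_0\sqrt{\frac2\la}\;l^{1-a/2}\le V_0\sqrt{\frac2\la}\,\sum_{k=1}^lk^{-a/2}.
$$
Lemma \ref{Label} with the weights $c_{k-1}\le k^{-b}$ now gives
$$
-\<F_0,Y_0\>\le V_0\sqrt{\frac2\la}\,\sum_{k=1}^Nk^{a/2-1}\le6V_0\sqrt{\frac{N^a}\la}.
$$
It remains to divide (\ref{sumgap}) by $\sum_{n<N}c_n\ge N^a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tsector}]
At stage $j\ge2$ the selections have numbers $k\ge N_{j-1}\ge\la_j^{-1/a}$. Therefore at every stage, including the first, the errors are at most $\de:=16K\la_j^{q-1}$. The rule for choosing $f_j$ gives $V(f_j)\le\min_{n<N_j}V_n+\de$. We have $\la_jN_j^a\ge576$, $N_j^b\le C\la_j^{-b/a}$ and $q-1-b/a=\sigma/a$. So Lemma \ref{Lstage} implies
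$$
V(f_j)\le\tfrac14V(f_{j-1})+C(L+K)2^{-j\sigma/a}.
$$
Here $0<\sigma/a\le1$ and $V(f_0)\le\|F(0)\|$. By induction,
$$
V(f_j)\le C\bigl(L+K+\|F(0)\|\bigr)2^{-j\sigma/a}.
$$
If $x_m=f_j$, then $m<N_1+\dots+N_{j+1}\le C2^{j/a}$. This proves Theorem \ref{Tsector}, and with it Theorem \ref{Tmain}.
\end{proof}

\section{A weak greedy algorithm for uniform errors}

In this section we prove the upper bound in Theorem \ref{Tweak}. Put $p:=q/(q-1)$ and $\beta:=1-\alpha$, so that $1/\kappa=p-2+1/\alpha$. Write
$$
(1-\zeta)^\alpha=1-\sum_{j\ge1}\ell_j\zeta^j,\qquad(\nabla s)_k:=s_k-\sum_{j\ge1}\ell_js_{k-j}.
$$
The numbers $\ell_j$ are positive and have sum $1$. If $s_k=0$ for $k\le0$, then
\begin{equation}\label{tele}
\sum_{k=1}^N(\nabla s)_k=\sum_{k=1}^Nc_{N-k}(\beta)s_k.
\end{equation}

{\bf Weak Relaxed Greedy Algorithm with Averaging.} Put $f_0:=0$. Stage $j\ge1$ has the parameters
$$
\e:=\gamma2^{-j},\qquad\la:=\Bigl(\frac\e{64\gamma}\Bigr)^{p-1},\qquad n:=\Bigl\lfloor\frac\e{64\gamma\la}\Bigr\rfloor.
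$$
Set $z_k:=f_{j-1}$ for $k\le0$. For $k=1,2,\dots$ do the following.

(1) Start from $y=\bar z_k:=\sum_{i\ge1}\ell_iz_{k-i}$.

(2) Repeat the next step $n$ times. Select $\ff\in\D$ by (\ref{weak}). If $\<F(y),y-\ff\>\le\e$, end the stage with $f_j:=y$. Otherwise replace $y$ by $(1-\la)y+\la\ff$.

(3) Put $z_k:=y$.

As before, $x_m$ is the last $f_j$ computed within $m$ selections.

\begin{proof}[Proof of the upper bound in Theorem \ref{Tweak}]
All points of the algorithm lie in $A_1(\D)$. At the start of a stage $V(z_0)\le2\e/t$. This follows from the stopping rule for $j\ge2$ and from $\|F(0)\|\le\gamma$ for $j=1$. Suppose that $z_1,\dots,z_N$ have been computed and the stage has not ended. We estimate $N$.

Put $h:=n\la$, so that $\e/(128\gamma)\le h\le\e/(64\gamma)$. Conditions (\ref{smooth}) with $u=1$ and (\ref{unif}) give $\|T\|^2\le2\gamma$. For a step from $y$ to $y'$ on the way to $z_k$ we have $\|y'-y\|\le2\la$ and $\|z_k-y\|\le2h$. Hence, by (\ref{taylor}) and (\ref{unif}),
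$$
E(y')-E(y)+\<R(z_k),y'-y\>\le\la\bigl(-\e+8\gamma\la^{q-1}+8\gamma h\bigr).
$$
We sum over the $n$ steps and add $\frac12|T(z_k-\bar z_k)|^2\le4\gamma h^2$. This gives
\begin{equation}\label{Dk}
D_k:=E(z_k)-E(\bar z_k)+\<R(z_k),z_k-\bar z_k\>+\tfrac12|T(z_k-\bar z_k)|^2\le-h\e/2.
\end{equation}

Let $P$ be the function $E-\frac12|T\cdot|^2$ minus its tangent affine function at $z_0$. It is convex and nonnegative, and $P(z_0)=0$. Put $v_k:=T(z_k-z_0)$ and $u_k:=r(z_k)-r(z_0)$ for $1\le k\le N$, and $u_k=v_k:=0$ for all other integers $k$. Then for $1\le k\le N$
\begin{equation}\label{split}
D_k=\bigl(P(z_k)-P(\bar z_k)\bigr)+\bigl(v_k+u_k,(\nabla v)_k\bigr)_H+\<F(z_0),z_k-\bar z_k\>.
\end{equation}
By Jensen's inequality and (\ref{tele}), the first terms have a nonnegative sum.

To treat the second terms, let $\hat v(\zeta):=\sum v_k\zeta^k$ and
$$
Q(v):=\sum_k(v_k,(\nabla v)_k)_H=\frac12\sum_k\sum_{i\ge1}\ell_i|v_k-v_{k-i}|^2=\int\operatorname{Re}(1-\zeta)^\alpha\,|\hat v|^2.
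$$
Here and below, such integrals are taken over the unit circle with normalized measure. The second expression and (\ref{unif}) give $Q(u)\le\eta^2Q(v)$. On the circle $|\arg(1-\zeta)^\alpha|\le\pi\alpha/2=\arccos\eta$, so $\eta|1-\zeta|^\alpha\le\operatorname{Re}(1-\zeta)^\alpha$. Parseval's identity and the Cauchy--Schwarz inequality yield
$$
\Bigl|\sum_k(u_k,(\nabla v)_k)_H\Bigr|\le\eta^{-1}Q(u)^{1/2}Q(v)^{1/2}\le Q(v).
$$
Thus the second terms in (\ref{split}) also have a nonnegative sum. From (\ref{Dk}), (\ref{tele}) and (\ref{binom}) we conclude that
$$
\frac{Nh\e}2\le\sum_{k=1}^Nc_{N-k}(\beta)\<F(z_0),z_0-z_k\>\le eN^\beta V(z_0)\le\frac{2e\,\e}tN^{1-\alpha}.
$$
Hence $N\le(4e/(th))^{1/\alpha}$. Stage $j$ therefore ends after at most
$$
n\bigl(1+(4e/(th))^{1/\alpha}\bigr)\le C(q,\eta,t)\,2^{j/\kappa}
$$
selections, with $V(f_j)\le\gamma2^{-j}/t$. It follows that $V(x_m)\le C(q,\eta,t)\gamma m^{-\kappa}$, and we apply (\ref{gap}).
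\end{proof}

\section{Lower bounds}

All three examples come from one construction. As above, $\beta=1-\alpha=2\theta/\pi$. The function $B(\zeta):=(1-\bar\zeta)^{-\beta}$ is integrable on the unit circle, and $|\arg B|\le\theta$. For real summable sequences $x,y$ define
$$
\B(x,y):=\int B\,\hat x\,\overline{\hat y}=\sum_{j\ge k}c_{j-k}(\beta)x_jy_k,\qquad(x,y):=\frac1{\cos\theta}\int|B|\,\hat x\,\overline{\hat y}.
$$
The second form is a real inner product, and we denote its norm by $|\cdot|$. The coordinate vectors $e_k$ have equal norms, which depend only on $\eta$. For $|\omega|\le\theta$ we have $|e^{i\omega}\cos\theta-1|\le\sin\theta$. Therefore
\begin{equation}\label{forms}
\begin{gathered}
|\B(x,y)-(x,y)|\le\eta|x||y|,\\
|\B(x,y)|\le\cos\theta\,|x||y|,\qquad\B(y,y)\ge\cos^2\theta\,|y|^2.
\end{gathered}
\end{equation}
By the first inequality, replacing $(\cdot,\cdot)$ by $\B$ in the derivative is a uniform relative error of level $\eta$. The form $\B$ is triangular: $\B(e_j,e_k)=0$ for $j<k$.

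For $n\ge1$ put $f:=\frac1{4n}\sum_{k=1}^{2n}e_k$ and $\tau_k:=\B(f,e_k)$. By (\ref{binom}),
\begin{equation}\label{tau}
2n^{-\alpha}\ge\tau_1>\tau_2>\dots>\tau_{2n}>0.
\end{equation}

\begin{Lemma}\label{Ldist}
If $x\in\sp(e_1,\dots,e_n)$, then $|f-x|^2\ge\beta n^{-\alpha}/32$.
\end{Lemma}

\begin{proof}
Let $v:=\frac1{4n}\sum_{k=n+1}^{2n}e_k$. Triangularity and (\ref{forms}) give
$$
\B(v,v)=\B(f-x,v)\le\cos\theta\,|f-x||v|\le|f-x|\,\B(v,v)^{1/2}.
$$
So $|f-x|^2\ge\B(v,v)\ge c_n(\beta)/32$, and we use (\ref{binom}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tlower}]
Take $n=m$, $X=\mathbb R^{2n}$ with the norm $|x|/|e_1|$, and $\D=\{\pm e_k\}$. Let
$$
E(x):=\tfrac12|x-f|^2,\qquad\<F(x),y\>:=\B(x-f,y).
$$
Then $x^*=f$, and $R$ is a relative error of level $\eta$ with $R(x^*)=0$. The normalizations in the theorem are achieved by multiplying $E$ and $F$ by a constant that depends only on $\eta$.

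We show by induction that $\ff_j\in\{\pm e_1,\dots,\pm e_j\}$ for $j\le m$. If $y\in\sp(e_1,\dots,e_{j-1})$ and $k\ge j$, then $\<F(y),e_k\>=-\tau_k$. In particular, $F(y)\ne0$. Let $\Lambda=\sum s_iF(y_i)\ne0$ be a combination of such values. Then $|\<\Lambda,e_k\>|=|\sum s_i|\,\tau_k$ for $k\ge j$. For $k>j$ this number is either zero or, by (\ref{tau}), less than $|\<\Lambda,e_j\>|$. So neither $e_k$ nor $-e_k$ can be selected. Hence $x_m\in\sp(e_1,\dots,e_m)$, and Lemma \ref{Ldist} completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{Tweak}]
The number $n$ will be chosen at the end. Take an integer $J>m$ with $\nu:=(4nJ)^{1-q}\le n^{-\alpha}$. Let $X$ be the $\ell_1$ space with basis $e_{k,i}$, $1\le k\le2n$, $1\le i\le J$, and let $\D=\{\pm e_{k,i}\}$. We call $k$ the block of $\pm e_{k,i}$. Put $Te_{k,i}:=e_k$, $x^*_{k,i}:=1/(4nJ)$ and $\phi(s):=|s|^{q-1}\operatorname{sign}s$. Define
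\begin{align*}
E(x)&:=\frac12|Tx-f|^2+\frac1q\sum_{k,i}|x_{k,i}-x^*_{k,i}|^q,\\
\<F(x),y\>&:=\B(Tx-f,Ty)+\sum_{k,i}\phi(x_{k,i}-x^*_{k,i})y_{k,i}.
\end{align*}
Then $E(x^*)=0$, $R(x^*)=0$, and (\ref{unif}) holds. Since $|s+h|^q+|s-h|^q\le2|s|^q+2|h|^q$, both (\ref{smooth}) and $\|F(0)\|\le\gamma$ hold with $\gamma=C(\eta)$. Any other $\gamma$ is obtained by scaling.

Let $y$ be a point chosen by the algorithm, and put $S:=\|F(y)\|$ and $t':=(1+t)/2$. We have $\<F(y),y-x^*\>\ge0$ and $\|x^*\|=1/2$, so $\<-F(y),y\>\le S/2$. Also, $V(y)=S+\<F(y),y\>$. Hence every $\ff\in\D$ with
\begin{equation}\label{adm}
\<-F(y),\ff\>\ge t'S
\end{equation}
satisfies (\ref{weak}).

We describe the realization. Let $l$ be the largest block used so far, with $l=1$ at the start. If an element of a block $k\le l$ satisfies (\ref{adm}), we return it. Otherwise we note that $\<-F(y),e_{k,i}\>=\tau_k+\nu$ for $k>l$. Thus $S=\tau_{l+1}+\nu$, and we return $e_{l+1,1}$.

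Suppose that the second case occurs. Put $s:=\tau_l+\nu$ and $M:=\sum_iy_{l,i}$. Then $S\le s\le3n^{-\alpha}$, and for all $i$
$$
|\tau_l-M-\phi(y_{l,i}-x^*_{l,i})|<t's.
$$
Since $J>m$, some $y_{l,i}$ is zero. For this $i$ the inequality reads $|s-M|<t's$, so $M>(1-t')s$. For every $i$ we then get $\phi(y_{l,i}-x^*_{l,i})<2s$, and therefore
$$
y_{l,i}\le\nu^{p-1}+(2s)^{p-1}\le2^ps^{p-1}.
$$
It follows that the number of elements already selected from block $l$ is at least $(1-t')2^{-p}s^{2-p}\ge c'n^{\alpha(p-2)}$, where $c'=c'(q,t)>0$.

Consequently, block $n+1$ cannot be reached in fewer than $c'n^{1+\alpha(p-2)}=c'n^{\alpha/\kappa}$ iterations. Let $n$ be the least positive integer for which this number exceeds $m$. Then $Tx_m\in\sp(e_1,\dots,e_n)$, and Lemma \ref{Ldist} gives
$$
E(x_m)-E(x^*)\ge\beta n^{-\alpha}/64\ge c(q,\eta,t)\,m^{-\kappa}.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Proposition \ref{Pstall}]
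Let $X=\ell_1$ with basis $e_0,e_1,\dots$, let $\D=\{\pm e_k\}$, and let $T$ set the coordinate $x_0$ to zero. Define
$$
E(x):=\tfrac12|Tx|^2-2\sum_{k\ge0}x_k,\qquad\<F(x),y\>:=\B(Tx,Ty)-2\sum_{k\ge0}y_k.
$$
Then $x^*=e_0$, $R(x^*)=0$, and (\ref{unif}) holds. With $d:=\ff_m-G_{m-1}$, the line search based on $F$ takes $G_m=G_{m-1}+\la_md$, where $\la_m$ minimizes $\int_0^\la\<F(G_{m-1}+sd),d\>\,ds$ over $[0,1]$.

We may take $\ff_1=e_1$, and then $G_1=e_1$. If $G_m$ is a convex combination of $e_1,\dots,e_m$, then $0\le\B(G_m,e_k)\le1$ and $\B(G_m,e_{m+1})=0$. So we may take $\ff_{m+1}=e_{m+1}$. Put $\Delta_m:=\B(G_m,G_m)\le1$. For $d=e_{m+1}-G_m$ we have $\B(G_m,d)=-\Delta_m$ and $\B(d,d)\le2$. Hence $\la_{m+1}\ge\Delta_m/2$.

Let $0<\e<1$ and suppose that $m$ is the first index with $\Delta_m<\e$. Then $\la_k\ge\e/2$ for all $k\le m$. With $n:=\lceil2/\e\rceil$, the coefficients of $G_m$ with indices greater than $m-n$ have sum at least $1-(1-\e/2)^n\ge1/2$. Therefore
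$$
\e>\Delta_m\ge c_n(\beta)/8\ge\beta(\e/3)^\alpha/8.
$$
Since $\alpha<1$, this is impossible for a sufficiently small $\e=\e(\eta)$. Thus $E(G_m)-E(x^*)=\frac12|G_m|^2\ge\Delta_m/2\ge\e(\eta)/2$ for all $m\ge1$.
\end{proof}

\end{document}
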